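# NoCs with Load-Proportional Weighted Round-Robin Arbitration Can Be Unstable at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract—** Weighted round-robin (WRR) arbitration lets a network-on-chip (NoC) divide each link in proportion to the traffic of its input ports. If link loads are at most $\rho$, this guarantees every queue $1/\rho$ times the bandwidth it needs. This paper asks whether that margin keeps the network from saturating. We show that no fixed margin does, in the model with unbounded per-port queues, unit-length packets and independent Poisson flows. For every $\rho>0$ we construct routes on a very large 2D mesh whose backlog diverges under proportional weights, although basic round-robin is stable on the same traffic. A variant with high-radix arbiters defeats every rule that computes an arbiter's weights from its own port loads. Both examples have cyclic dependencies between links. With routes that move only east and north the construction is stable, but the decay rate of its backlog tail is exponentially small in the side of the mesh.

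## I. Introduction

A WRR arbiter gives each input port a programmable share of an output link. Mandal et al. [1] model networks of such arbiters by assigning each queue an effective service time and passing two traffic moments from stage to stage. They propose, as a next step, choosing weights to meet the requirements of the flows.

The most basic requirement is that the network carry the offered traffic. The obvious choice is to make each weight proportional to the load of its port. At 1% link load, every queue is then guaranteed a hundred times its arrival rate. *Can such a network still saturate?*

It can, because a port queue is shared by several flows and its service rate depends on the other ports. A burst of one flow holds back another flow while the queue is served slowly. When the competing port falls quiet, the held packets leave as a new burst. We show that steady sources can sustain and amplify this process indefinitely.

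The contributions, all for the model of Section III-A, are as follows:

- A mesh with arbitrarily low load that is unstable under proportional weights and stable under basic round-robin (RR).
- A high-radix network with arbitrarily low load that is unstable under every local weight rule.
- A family of meshes with minimal, deadlock-free routes whose backlog tails have exponentially small decay rates.

The routes are specially designed and are not XY routes. The network sizes are polynomial in $1/\rho$, with very large constants. The results limit what can be guaranteed in general and do not contradict the simulations in [1].

## II. Related Work and Novel Contributions

Several neighboring disciplines are stable at every load below one. Parekh and Gallager [2] bound delays for regulated sources when each *flow* has its own queue and a rate-proportional weight. Bramson [3] proves stability when each server has a *single* first-in first-out (FIFO) queue whose classes have equal mean service times. Bramson, D'Auria and Walton [4] prove stability for shared FIFO queues under a scheduler that, in our setting, divides each link in proportion to the current *queue lengths*.

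Instability below capacity, and its proof through a growing cycle, go back to Lu and Kumar [5] and Rybko and Stolyar [6]. Ajmone Marsan et al. [7] find it for flow schedulers whose weights rest on inexact rates. At arbitrarily low load, Bramson's FIFO example [8] uses unequal service times. The examples of Bhattacharjee, Goel and Lotker [9] and Andrews [10] use an adversary who times the injections. For regulated sources, Charny and Le Boudec [11] bound delays in shared queues at utilizations below $1/(h-1)$, where $h$ is the hop count.

**Table I. Prior research and this work.**

| Research | Arbitration | Sources | Equal packets | Outcome |
|---|---|---|---|---|
| [2] | Per flow, by load | Regulated | Not needed | Stable |
| [3] | Single FIFO | Random | In mean | Stable |
| [4] | By queue length | Random | Yes | Stable |
| [8] | Single FIFO | Poisson | No | Unstable at low load |
| [9], [10] | Single FIFO | Adversarial | Yes | Unstable at low load |
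| **This work** | **Per port, by load** | **Poisson** | **Yes** | **Unstable at low load** |

Our construction needs no adversary, no unequal service times and no mismatch between weights and loads. We know of no earlier example with these three properties. The idea of switching a FIFO link between two speeds appears in adversarial work such as [12]. Here the traffic must generate and time the switching itself.

## III. Background and Overview

### A. Network Model

Each link sends at most one packet per cycle. Its arbiter has one unbounded FIFO queue per input port, and queue $p$ has a positive integer weight $\omega_p$. The arbiter visits the queues cyclically, sends up to $\omega_p$ packets from queue $p$, and skips empty queues at no cost. RR is the case of unit weights.

There are finitely many flows, each with a fixed route that uses no link twice. The flows generate independent Poisson numbers of packets in each cycle, and simultaneous packets are queued in random order. The *load* of a queue or link is the total rate of the flows through it.

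Weights are *proportional* if, at every arbiter, the loaded queues have weights proportional to their loads. A *local rule* is any function from an arbiter's vector of queue loads to its vector of weights.

Let $X(t)$ count the packets in the network, which starts empty. The network is *stable* if its Markov chain returns to some finite set of states in finite mean time. It is *unstable* if $X(t)\to\infty$ almost surely and $\liminf X(t)/t>0$ with positive probability. The average latency of an unstable network tends to infinity.

### B. Main Results

**Theorem 1.** *For every $\rho\in(0,1)$ there are flows on a 2D mesh of side $O(\rho^{-6})$, with link loads at most $\rho$ and at most two loaded queues per arbiter, such that the network is*

*(a) stable under RR, and*

*(b) unstable under all proportional weights.*

With two queues and unit service times, the effective service time of [1] is at most two cycles. Its effective utilizations on this mesh are therefore at most $2\rho$ and give no warning of saturation.

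**Theorem 2.** *For every $\rho\in(0,1)$ there is a network with link loads at most $\rho$ and $O(\rho^{-3})$ ports per arbiter that is unstable under every local rule, including RR.*

**Theorem 3.** *For every $\rho\in(0,1)$ there are $c,C>0$ with the following property. For all large $K$, there are flows on a mesh of side at most $CK$, with link loads at most $\rho$. Each route moves only east and north and meets at most $C$ arbiters with more than one loaded queue. Under proportional weights the network is stable, but every stationary law $\pi$ satisfies*

$$\liminf_{x\to\infty}\frac1x\log\pi(X\ge x)\ge -Ce^{-cK}.$$

### C. Overview of the Construction

A *gate* is an arbiter with one low-weight queue. A long burst of *control* traffic on the other queues closes the gate, limiting that queue to its guaranteed rate. One burst can close many gates in series.

A closed gate cannot by itself stop a steady flow, whose rate is below the guarantee. We therefore place a *plug* of other packets in front of the flow. A flow held in this way through many stages accumulates enough packets to supply later control bursts or later plugs. Unspent plugs are collected and reused. The stages form a ring, around which the disturbance travels and grows.

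## IV. Proposed Construction and Its Analysis

We first analyze one row of gates and then connect rows into stages. By decreasing $\rho$, assume that $1/\rho\ge4$ is an integer. The notation $x=y\pm z$ means $|x-y|\le z$. Unless stated otherwise, $C$ denotes a constant depending only on the network.

**Table II. Parameters.**

| Symbol | Value | Meaning |
|---|---|---|
| $n$ | $10^6/\rho$ | Strands and reuses of a plug stream |
| $L$ | $n^2/2$ | Stages through which a lane is held |
| $\varphi$ | $1/(nL)$ | Share of a gate's thin queue |
| $\lambda$ | $\rho\varphi n/(n+1)$ | Rate of a lane |
| $m$ | $(1/\rho-1)(n+1)$ | Unit for counting lanes |
| $\delta,\varepsilon$ | $10^{-4},10^{-2}$ | Tolerances |

These values satisfy

$$m\lambda L=1-\rho,\qquad \lambda\le\varphi/4,\qquad 7m\varphi\le10^{-11},\qquad 4\cdot10^5n\varphi\le\lambda L\le10^{-7}.\tag{1}$$

### A. Fluid Model

We describe routes by independent random choices at branch points. By Poisson splitting, this is equivalent to one Poisson flow for each possible route. A link fed by just one other link adds only a constant delay and is omitted.

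Divide time and packet counts by $U\to\infty$. Suppose the initial backlog is $O(U)$, and source counts and branch counts deviate from their means by $o(U)$. Cumulative departures are 1-Lipschitz. So is the number of packets of a given stream among the first $y$ to enter a given queue. Hence a subsequence converges uniformly on bounded intervals.

The limit, called a *fluid solution*, has FIFO queues, sources at their mean rates and branches in their mean proportions. Its departure rates $d_p$ satisfy, almost everywhere:

- A link with backlog sends at total rate 1.
- An empty queue passes each stream at its arrival rate.
- If queue $p$ has backlog, then $d_p/\omega_p\ge d_q/\omega_q$ for every queue $q$ of the same arbiter.

The last property holds because, in each round, $p$ sends exactly $\omega_p$ packets and $q$ at most $\omega_q$.

A stream has *envelope* $(r,x)$ if it carries at most $r\tau+x$ in every interval of length $\tau$.

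**Lemma 1.** *Let a set of links be ordered so that traffic moves between them only forward. Suppose its initial backlog is at most $x$, the entering streams have envelopes $(r_k,x)$, and these rates sum to at most $1/2$ at every link. Then its backlog stays below $Cx$, and the streams keep their envelope rates with burst term $Cx$. If the entering rates are at most $r_k$ from time $t$ on, the set is empty from $t+Cx$ on.*

*Proof.* Use induction along the order. A link with input envelope $(1/2,Cx)$ has backlog at most $Cx$, and it adds at most this backlog to each burst term. Once the earlier links are empty and the entering rates are bounded, it drains at rate at least $1/2$ and stays empty. ∎

A *funnel* is a tree of links directed toward a root, with at most two inputs per link. If any of its links has backlog, all links from there to the root send at rate 1. Its total backlog therefore evolves like a single queue of rate 1. Every source has its own injection link, which counts as a leaf of the funnel it feeds.

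### B. Analysis of a Single Row

A *row* consists of a control funnel, a branch at which a fraction $\varphi$ of its output exits, and a series of gates traversed by the rest.

Each gate has one *thin* queue of share $\varphi$, which carries other traffic. It also has one or more *thick* queues, with shares $\varphi_p$ summing to $1-\varphi$. The control traffic is split among the thick queues in proportion to these shares. Throughout Section IV, our only assumption on the weights is that at every gate

$$\omega_{\rm thin}/\varphi\le\omega_p/\varphi_p\quad\text{for all thick }p.\tag{2}$$

A row is *closed* while its funnel has backlog.

**Lemma 2.** *Suppose the thick queues of a row hold $x$ in total at time $t_0$.*

*(a) While the row is closed, each thin queue sends at rate at most $\varphi$, and the total thick backlog does not increase.*

*(b) After $t_0$, the thick backlog is at most $Cx$. A thin queue that is backlogged for a time $\tau$, during which an amount $y$ of control enters the first gate, sends at least $\tau-y-Cx\ge\varphi\tau-Cx$.*

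*(c) If control enters at rate at most $1/3$ from $t_0$ on, the thick queues are empty from $t_0+Cx$ on. A backlogged thin queue then sends at rate at least $2/3$.*

*Proof.* (a) Suppose control reaches a gate at rate at least $1-\varphi$, as it does at the first gate. If the thin queue sent faster than $\varphi$, every thick queue would send at rate at least $\varphi_p$. For an empty queue this follows from its arrival rate, and for a backlogged one from (2). The total would exceed 1, which is impossible. Either the link is busy or all its queues are empty, so control also leaves at rate at least $1-\varphi$. Now use induction along the row.

(b) Order the queues of a gate by decreasing $\omega_p/\varphi_p$, with the thin queue last. If $p$ is backlogged, then $d_q/\varphi_q\le d_p/\varphi_p$ for $q>p$. Therefore

$$d_p\ge\varphi_p\,\frac{1-\sum_{q<p}d_q}{1-\sum_{q<p}\varphi_q}.\tag{3}$$

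Control enters the row at rate at most $1-\varphi$. By induction over gates and queues, the input of $p$ has envelope $(\varphi_p,Cx)$ and the output of each $q<p$ has envelope $(\varphi_q,Cx)$. Integrating (3) over a backlogged period bounds the backlog of $p$ by $Cx$. Work conservation then gives the bound for the thin queue.

(c) Once the earlier thick queues are empty, $p$ receives at rate at most $\varphi_p/2$. By (3), it sends at rate at least $\varphi_p$ until it empties. ∎

### C. Extension to Multiple Stages

Stage $j$ has three rows $(j,\kappa)$, with $\kappa\in\{3,5,7\}$. The gates of rows 3 and 5 are *plugged gates*, and those of row 7 are *collectors*.

*1) Lanes.* Stage $j$ owns $30m$ lanes. A lane is a source of rate $\lambda$ that traverses the thin queue of one plugged gate in each of the stages $j-L,\dots,j-1$. Every plugged gate serves exactly one lane. Half of the lanes are *control lanes*, whose last gate lies in row 3. All other plugged gates lie in row 5.

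*2) Control.* The funnel of row $(j,\kappa)$ merges $\kappa m$ control lanes of stage $j$ with one *filler* source. The filler brings the total rate to $\rho$ for $\kappa=3,5$, and to $\rho n/(n+1)$ for $\kappa=7$.

*3) Plugs.* Each of the other $15m$ lanes continues as a *plug stream* of stage $j$. It first traverses the thin queue of its own collector in stage $j$. Then, for $r=1,\dots,n$, it does the following in stage $j+2r$:

1. It splits evenly into $n$ *strands*.
2. Each strand joins the lane of one plugged gate in a two-input funnel, called a *junction*, and traverses that gate's thin queue.
3. A *strand funnel* reunites the strands, and the stream traverses its own collector.

After the last round, the stream exits.

Each stage has $30mL=15mn^2$ plugged gates and equally many strands, so we give every plugged gate exactly one strand. Its thin load is $\lambda(1+1/n)=\rho\varphi$, while a collector's is $\lambda$. Thus **at every gate the queue loads are proportional to the shares**, and every link has load at most $\rho$.

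Within a stage, traffic respects the order: control funnels, junctions, rows 3 and 5, strand funnels, row 7. Between stages it advances by one or two.

The *ring* takes stage indices modulo $3L$. A route spans at most $L+2n+1$ stages, so it repeats no link. The *chain* keeps stages $1,\dots,K$ and truncates the routes to them. Both are covered below, with $2L\le i\le K$ in the chain.

### D. Advancing by One Stage

A *schedule* for stage $i$ consists of times $a_j$ and scales $U_j>0$, for $i-L\le j\le i$, such that

$$U_i=\frac{a_i-a_{i-L}}L,\qquad a_{j+1}-a_j=(3\pm\varepsilon)U_j,\qquad 1+\frac1L\le\frac{U_{j+1}}{U_j}\le1+\frac4L.\tag{4}$$

Row $(j,\kappa)$ will be closed from about $a_j$ to about $a_j+\kappa U_j$.

Write $U=U_i$, $a=a_i$ and $s=a-U/2$. The *active rows* are $(i-2,7)$ and the three rows of stage $i-1$. For a small $\eta>0$, the state at time $s$ is *ready for stage $i$ at scale $U$* if the following hold for some schedule.

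- **(R1)** The funnel of $(i-1,3)$ holds $(1-\rho)U/2\pm\delta U$. The funnel of each other active row $(j,\kappa)$ holds $(1-\rho)(a_j+\kappa U_j-s)\pm(i-j)\varepsilon U$.
- **(R2)** The thin queue of each plugged gate of stage $i-1$ holds at least $3\varphi U$ packets. Any $y$ consecutive packets among the first $3\varphi U$ include at most $y/n+\eta U$ from its lane. If that lane starts in stage $j$, the queue holds $\lambda(s-a_j)\pm\delta\lambda LU$ of its packets.
- **(R3)** For $1\le k\le2n+2$, each plug stream of stage $i-k$ has $\lambda LU\pm(\delta\lambda L+5k\varphi)U$ packets in the thin queues of the active rows.
- **(R4)** Apart from the funnels and thin queues of the active rows, the network holds at most $\eta U$ packets.

**Lemma 3.** *Let $\eta$ be small enough. A fluid solution that is ready for stage $i$ at scale $U$ at time $s$ is ready for stage $i+1$ at some time $s'\le s+3.1U$, with strict inequalities in (R1)–(R4). The new scale satisfies $1+1/L\le U'/U\le1+4/L$, and the backlog exceeds $U$ throughout $[s,s']$.*

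*Proof.* We work on $[s,a+2.6U]$ and write $O(\eta)$ for a quantity bounded by $C\eta U$. By (1) and (R2)–(R4),

$$\text{each thin queue, junction and strand funnel handles at most }4\lambda LU<10^{-6}U\tag{5}$$

during this interval.

Let $\mathcal R$ contain all links except the active rows, the strand funnels of stage $i-1$, and stage $i$. Its links can be ordered forward, starting from stage $i+1$ in the ring. Traffic enters it only from sources, from gates of stage $i$, and from collectors of stage $i-1$.

Call $\mathcal R$ *quiet* as long as each stream entering from these gates has envelope $(\varphi,O(\eta))$. Lemma 1 then applies, since the rates at a link total at most $\rho+7m\varphi+2\varphi<1/3$.

Every filler rate is within $10^{-7}$ of $\rho$. A backlogged control funnel therefore drains at rate at most $1-\rho+10^{-6}$. If its lanes have envelopes $(\varphi,O(\eta))$, it drains at rate at least $1-\rho-10^{-6}$, up to an additive $O(\eta)$.

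Let $a',b,c$ be the first emptying times of the funnels $(i-1,3)$, $(i-2,7)$, $(i-1,5)$, respectively. By (R1) and (4),

$$a'=a\pm2\delta U,\qquad b=a+(1\pm0.1)U,\qquad c=a+(2\pm0.1)U.\tag{6}$$

The lower bounds are unconditional. Each upper bound holds provided $\mathcal R$ is quiet until that time. Unconditionally, row $(i-1,7)$ stays closed throughout, and its funnel holds more than $U$ until $a+2.51U$.

*1) Before the plugs arrive.* Until $\min(b,c)$, thin traffic reaches stage $i$ only from sources and closed gates. By Lemma 2(a), a closed plugged gate sends less than $3\varphi U$ by time $a+2.1U$. Up to the earlier of these two times, (R2) gives each arriving lane the envelope $(\varphi/4,\eta U)$, and each strand has rate at most $\varphi/n$.

Lemma 2(b) then bounds the thin backlogs of the plugged gates of stage $i$ by $O(\eta)$. The collectors of stage $i$ receive envelopes $(\varphi,O(\eta))$, so the same bound holds for them. In particular, $\mathcal R$ is quiet until $a+0.9U$, which proves the upper bound on $a'$.

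*2) The new rows close.* Before $a'$, the control funnels of stage $i$ receive at rate below $1/3$. These funnels and their thick queues are therefore empty by $s+O(\eta)$. By Lemma 2(b) with $x=0$, the thick queues stay empty.

After $a'$, the control of row $(i-1,3)$ has envelope $(1/3,O(\eta))$. By Lemma 2(b) and (5), its thin backlogs are $O(\eta)$ from $a+3\delta U$ on, as long as $\mathcal R$ is quiet. By (R2) and (4), each control lane of stage $i$ thus delivers $(1\pm2\delta)\lambda LU$ during $[a-2\delta U,a+3\delta U]$.

Since $m\lambda L=1-\rho$, funnel $(i,\kappa)$ then holds $\kappa(1-\rho)U\pm20\delta U$. All three new rows consequently stay closed until $a+2.6U$. From $a+3\delta U$ on, every gate feeding $\mathcal R$ sends thin traffic at rate at most $\varphi$. Hence $\mathcal R$ is quiet throughout, and it is empty from $a+U/2$ on.

This proves all of (6). It also shows that, at time $t\ge a+3\delta U$, funnel $(i,\kappa)$ holds

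$$Y_\kappa(t)=(1-\rho)(a+\kappa U-t)\pm25\delta U.\tag{7}$$

Define

$$a_{i+1}=a+2U+\frac{Y_3(a+2U)}{1-\rho},\qquad U'=\frac{a_{i+1}-a_{i+1-L}}L,\qquad s'=a_{i+1}-\frac{U'}2.$$

By (7), $a_{i+1}-a=(3\pm34\delta)U$. Also $U_{i-L}\le(1+1/L)^{-L}U\le U/2$, so

$$L(U'-U)=(a_{i+1}-a)-(a_{i+1-L}-a_{i-L})\in[U,4U].$$

This extends the schedule, with $s'=a+(2.5\pm0.01)U$.

*3) The plugs arrive.* After $b$, funnel $(i-2,7)$ stays empty. By Lemma 2(c), from some time $b_1=b+O(\eta)$ its collectors send at rates between $2/3$ and 1 until they empty. By (R3) and (1), each holds more than $6n\varphi U$ at $b_1$.

Every strand of stage $i$ therefore delivers at least $6\varphi U$, at a rate between $1/(2n)$ and $1/n$. By (5), this ends before $c$. Meanwhile its junction is empty and the corresponding lane arrives at rate at most $\varphi$. So each plugged gate of stage $i$ receives a block of length at least $6\varphi U$ in which the lane's density is at most $2n\varphi\le1/n$.

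By step 1, only $O(\eta)$ precedes this block. Between $b_1$ and $s'$, the thin queue sends between $\varphi U$ and $1.7\varphi U$, by Lemma 2(a,b). At $s'$, its first $4\varphi U$ positions therefore lie inside the block.

*4) The old rows empty.* After $a+2.1U$, the three funnels in (6) are empty. Their thick queues empty within $O(\eta)$, by Lemma 2(c). Their thin queues then receive at rate at most $2\varphi$ and send at rate at least $2/3$ until empty.

After that, the strand funnels of stages $i-1$ and $i$, and the junctions of stage $i$, receive at rate at most $n\varphi$. By (5), all these queues are empty from $a+2.2U$ on.

*5) The new state is ready.* Condition (R1) for stage $i$ follows from (7), the definition of $a_{i+1}$ and the drain rate. The error for row $(i-1,7)$ has grown by at most $4\cdot10^{-6}U+O(\eta)<\varepsilon U$.

For (R4), the only remaining backlog to count is in the thick queues of $(i-1,7)$. By Lemma 2(a), it is at most $\eta U<\eta U'$.

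Step 3 gives the first two claims of (R2). For the third, a lane starting in stage $i$ holds at most $3.1\lambda U+O(\eta)$, well within the tolerance. Any other lane has gained $\lambda(s'-s)$. Up to $O(\eta)$, it has lost only what left its previous gate before $c$, since later packets are behind the block. This loss is at most

$$3\varphi U/n+O(\eta)<\delta\lambda U/2,$$

while the tolerance has grown by $\delta\lambda L(U'-U)\ge\delta\lambda U$.

For (R3), take a plug stream of stage $i-k$ with $0\le k\le2n+1$. Its packets now wait at or just before a collector of stage $i$ if $k$ is even, and of stage $i-1$ if $k$ is odd. By steps 1 and 2, at most $3.1\varphi U+O(\eta)$ has passed that collector. The stream has gained at most $3.1\lambda U$, and the target $\lambda LU$ has risen by at most $4\lambda U\le\varphi U$. When $k=0$, the initial count comes from (R2) and has a further offset $\lambda U/2$. In all cases the error grows by less than $5\varphi U$, as required. ∎

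### E. From Fluid to Packets

Fix $\eta$ as in Lemma 3, and fix weights satisfying (2).

**Lemma 4.** *There are $U_0,\gamma>0$ with the following property. Suppose the packet network is ready for stage $i$ at scale $U\ge U_0$. With probability at least $1-e^{-\gamma U}$, it becomes ready for stage $i+1$ within $4U$ cycles, at a scale $U'$ as in Lemma 3, and $X\ge U/2$ meanwhile.*

*Proof.* Call the next $4U$ cycles $\zeta$-*typical* if all partial sums of the source counts, and of the next $4U$ choices at each branch, are within $\zeta U$ of their means. For fixed $\zeta$, Chernoff's bound makes the failure probability exponentially small in $U$.

It suffices to show that, for some $\zeta$ and $U_0$, every typical path has the stated behavior. Otherwise there are counterexamples with $\zeta\to0$ and $U\to\infty$. Their rescaled schedules lie in a compact set, and the conditions for readiness are closed. A subsequence thus converges to a fluid solution that is ready at scale 1.

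Lemma 3 gives a new schedule for which (R1)–(R4) hold strictly. Multiply it by $U$ and shift $s'$ to an integer. By uniform convergence, it works for all late members of the subsequence, a contradiction. ∎

**Lemma 5.** *Let the network have $Z$ stages. For all large $U$, from any empty state it becomes ready for stage $i$ at scale $U$ within $6U$ cycles with probability at least $e^{-C_\rho ZU}$. The constant $C_\rho$ depends only on $\rho$ and the shares.*

*Proof.* The function $(3/L)\sum_{k=1}^Lz^{-k}$ is at least $3/2$ at $z=1+1/L$ and at most $3/4$ at $z=1+4/L$. Choose $z$ where it equals 1. Then $U_j=Uz^{j-i}$ and $a_{j+1}-a_j=3U_j$ define a schedule, up to a shift in time.

Prescribe the following emissions, with all other sources silent.

1. The fillers of the active rows emit at rate 2 until their funnels reach the central values in (R1), and at rate 1 thereafter. These values are reached by time $5U$.
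2. The sources of the plug streams in (R3) then each emit $\lambda LU$ at rate $1/4$.
3. The lanes through stage $i-1$ then each emit their central value $\lambda(s-a_j)$ in (R2), at rate $1/4$.

Lemmas 1 and 2 do not require sources to emit at their mean rates. In the fluid limit, the active rows are closed throughout and their thick queues stay empty. The remaining links can be ordered forward and carry rates below $1/2$, so they stay empty too.

Phases 2 and 3 last at most $8\lambda LU$, during which each closed thin queue loses less than $10^{-6}\varphi U$. Each plugged gate of stage $i-1$ receives $\lambda LU/n>4\varphi U$ plug packets before its lane arrives. Hence (R1)–(R4) hold strictly at the end.

Round the cumulative emissions to integers, and prescribe branch choices that stay within a constant of their means. The compactness argument of Lemma 4 gives readiness for large $U$. We have prescribed at most $C_\rho ZU$ independent outcomes, each with probability bounded below. ∎

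## V. Results for Complete Networks

### A. Mesh Layout

For Theorems 1 and 3, give each gate a single thick queue. The construction is then a directed graph of sources, exits, two-way merges and two-way branches. It has $O(mL)=O(\rho^{-4})$ vertices per stage. Number them in forward order and put vertex $v$ at router $(3v,3v)$.

An outgoing edge runs north along column $3v$, or takes one step east and runs north along column $3v+1$. An incoming edge runs east along row $3v$, or runs along row $3v-1$ and ends with one step north. A forward edge turns from its column into its row.

An edge closing the ring continues north beyond all vertices. It then runs west along a private row, south along a private column to the west of all vertices, and into its incoming row.

Distinct edges share no link, so the layout adds only constant delays. The ring fits in a mesh of side $O(\rho^{-6})$. The chain fits in side $C_\rho K$ and uses only eastward and northward links.

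All loads are rational, so proportional weights exist. They satisfy (2) with equality.

### B. Results with Basic Round-Robin Arbitration

We use the fluid stability criterion [13]; see [4] for discrete time. It states that the network is stable if, for some $T$, every fluid limit with initial mass 1 is empty from time $T$ on.

*Proof of Theorem 1(a).* Consider the ring, with each route treated as its own flow. Call a queue *narrow* if it is thin or belongs to a junction or strand funnel. A narrow queue has load at most $2\lambda$, and RR serves it at rate at least $1/2$ while it is backlogged. The narrow queues of a route form an initial segment of length at most $h=3n^2$. Note that $6\lambda h\le1/2$.

Let $M(t)$ be the maximum, over narrow queues $q$, of the fluid in the network that has yet to leave $q$. Suppose $M(0)\le x$. Fluid present at a narrow queue at time $t\le3hx$ waits there at most $2(x+2\lambda t)\le3x$.

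All initial fluid has therefore left the narrow queues by time $3hx$. It follows that $M(3hx)\le6\lambda hx\le x/2$, and that $M\le3x/2$ meanwhile. Iterating shows that $M$ reaches zero by time $6hM(0)$. Applying the same estimates with arbitrarily small $x$ shows that it stays zero.

All thin traffic then moves at its mean rate. Lemma 1, applied to each row, empties the rest of the network in bounded time. ∎

### C. Results with Weighted Round-Robin Arbitration

*Proof of Theorem 1(b).* We show that the ring is unstable whenever (2) holds. Choose $U$ large enough for Lemmas 4 and 5, and so that

$$\sum_{k\ge0}\exp\!\big(-\gamma U(1+1/L)^k\big)<\tfrac12.$$

By Lemma 5, any empty state leads with positive probability to a ready state at scale $U$. By Lemma 4 and the strong Markov property, all later steps then succeed with probability at least $1/2$.

During a step at scale $V$ we have $X\ge V/2$. Since the scales grow geometrically, this step ends by time $6U+4(L+1)V$. Hence $\liminf X(t)/t>0$ with positive probability.

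There are finitely many empty states, so this probability is bounded below over them. The network is therefore empty only finitely often, almost surely. From any state with $X\le B$, a bounded run of cycles without arrivals empties it, and such a run has probability bounded below. Thus $X\le B$ also occurs only finitely often, for every $B$. ∎

*Proof of Theorem 2.* Give each gate $1/\varphi=O(\rho^{-3})$ ports, all of share $\varphi$. Every plugged gate then has load vector $(\rho\varphi,\dots,\rho\varphi)$, and every collector has $(\lambda,\dots,\lambda)$.

For each pair of port numbers $(p,q)$, build a ring whose thin traffic uses port $p$ of every plugged gate and port $q$ of every collector. Take the disjoint union of these rings.

A local rule assigns one weight vector to all plugged gates and one to all collectors. Choose $p$ and $q$ to be ports of least weight in these vectors. The corresponding ring satisfies (2), so it is unstable. ∎

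### D. Results with Deadlock-Free Routing

*Proof of Theorem 3.* Use the chain with $K>2L$ stages. The number of merges on a route is bounded in terms of $\rho$ alone. The chain is ordered forward and has loads at most $1/4$, so Lemma 1 and the fluid criterion give stability.

Fix $K$. For large $x$, set $U=x(1+1/L)^{2L-K}$. Apply Lemma 5 at stage $2L$, and then apply Lemma 4 a further $K-2L$ times. From any empty state, with probability at least $\frac12e^{-C_\rho KU}$, the network becomes ready at a scale of at least $x$ by time $T=C_Kx$. At that moment $X\ge x$, by (R1).

Empty states are accessible from every state, so $\pi(X=0)>0$. Stationarity gives

$$(T+1)\,\pi(X\ge x)\ge\tfrac12\,\pi(X=0)\,e^{-C_\rho KU}.$$

Taking logarithms and letting $x\to\infty$ yields

$$\liminf_{x\to\infty}\frac1x\log\pi(X\ge x)\ge-C_\rho K(1+1/L)^{2L-K},$$

which has the stated form. ∎

## VI. Conclusion and Future Work

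Guaranteeing every port queue a fixed multiple of its load does not make a WRR network stable. Proportional weights can even destabilize traffic that basic round-robin carries. With enough ports, no local weight rule is safe on all networks. Acyclic routing restores stability in our construction but leaves an exponentially small tail decay rate.

Three questions remain open here. Can a network be unstable for every assignment of weights, including assignments that depend on the routes? Can basic round-robin be unstable at arbitrarily low load with only two queues per arbiter? Can the mean latency, as well as the tail scale, grow exponentially under deadlock-free routing?
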